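\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\Var{\operatorname{Var}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\Po{\mathrm{Po}}
\newcommand\KL[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand\tO{\tilde O}
\newcommand\tiny@{}
\newcommand\nO{n^{-\Omega(1)}}
\newcommand\va{\boldsymbol a}
\newcommand\SIGMA{\boldsymbol\sigma}
\newcommand\one{\boldsymbol 1}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
\newcommand\cT{\mathcal T}

\begin{document}
\title{Optimal group testing to second order}
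\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-adaptive group testing asks for the least number of parallel pooled tests that identify $k\sim n^\theta$ infected individuals among $n$. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick determined this number to first order. For $\theta<\ln2/(1+\ln2)$ it agrees, to that order, with the counting bound. We determine the second-order term in this regime, including its constant. With $\rho$ the fractional part of $\ln(n/k)$, the optimum over all test designs is
$$\log_2\binom nk+(1+o(1))\,\frac{1+\rho}{2^{\rho}\ln2}\;k\Big(\frac kn\Big)^{1-\ln2}+O(1).$$
The same formula holds for every $\theta\in(0,1)$ if a polynomially small fraction of errors is tolerated. When the second-order term diverges, we also show that all designs attaining it have essentially the same degree distribution.
\end{abstract}
\maketitle

\section{Introduction}

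\subsection{Background and motivation}
In group testing, $k=\lceil n^\theta\rceil$ out of $n$ individuals are infected, where $0<\theta<1$ is fixed. A test is applied to a group and is positive exactly when the group has an infected member. With $m$ tests no procedure finds a uniformly random infected set with probability above $2^m/\binom nk$ \cite{BJA}. The natural benchmark is therefore the \emph{counting bound}
$$m_0=\log_2\binom nk.$$
For non-adaptive testing, where all groups are chosen in advance, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} proved that the optimal number of tests is asymptotic to
$$m_{\inf}=\max\Big\{\frac\theta{\ln^22},\frac{1-\theta}{\ln2}\Big\}\,n^\theta\ln n.$$
If $\theta\le\theta_1=\ln2/(1+\ln2)\approx0.409$, then $m_{\inf}\sim m_0$. In this regime their lower bound is the counting bound itself, and their upper bound exceeds it by $o(k\ln n)$. How many tests beyond $m_0$ are really needed?

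We find the sharp asymptotics of this excess. The main contribution is a lower bound that holds for every design and has the correct leading constant.

\subsection{Non-adaptive group testing}
A \emph{test design} $G$ is a bipartite graph between a set $V$ of $n$ individuals and a set $F$ of $m$ tests. The vector $\SIGMA\in\{0,1\}^V$ of infections is uniform among the vectors of Hamming weight $k$, and $\hat\SIGMA\in\{0,1\}^F$ lists the test results. A \emph{decoder} is a map $\cA:\{0,1\}^F\to\{0,1\}^V$. Set
$$p=k/n,\qquad L=\ln(n/k),\qquad\rho=L-\lfloor L\rfloor,\qquad\mu=p2^L=p^{1-\ln2}.$$
Let $\phi(z)=2^{\lfloor z\rfloor}(1+z-\lfloor z\rfloor)$ be the piecewise linear interpolation of the powers of two, and define
\begin{equation}\label{eq:lambda}
\lambda=kp\,\phi(L+1),\qquad m_2=\frac{\lambda}{2\ln2}=\frac{1+\rho}{2^\rho\ln2}\,k\mu .
\end{equation}
Thus $m_2=\Theta(n^{(2-\ln2)\theta-(1-\ln2)})$. This quantity diverges if and only if
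$$\theta>\theta_0=\frac{1-\ln2}{2-\ln2}\approx0.235.$$

\begin{theorem}\label{thm:low}
Let $\theta_0<\theta<1$ and $0<\eps<1$. For all large $n$, every test design with $m\le m_0+(1-\eps)m_2$ tests and every decoder $\cA$ satisfy $\pr[\cA(\hat\SIGMA)=\SIGMA]<1/n$.
\end{theorem}

The bound is uniform in the design and the decoder, so it covers randomised procedures as well. It is matched throughout the range $\theta<\theta_1$.

\begin{theorem}\label{thm:up}
For every $0<\eps<1$ there is $C>0$ such that for $0<\theta<\theta_1$ and all large $n$ some test design with $m\le m_0+(1+\eps)m_2+C$ tests and some decoder $\cA$ satisfy $\pr[\cA(\hat\SIGMA)=\SIGMA]\ge1-\eps$.
\end{theorem}

For $\theta\le\theta_0$ we have $m_2=O(1)$, and the counting bound provides the converse. Hence for $\theta<\theta_1$ and any fixed error probability in $(0,1)$ the optimal number of tests equals
\begin{equation}\label{eq:main}
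m_0+(1+o(1))\,m_2+O(1).
\end{equation}
The coefficient of $k\mu$ in \eqref{eq:lambda} does not converge. It oscillates between $1.44\ldots$ and $1.53\ldots$, because an individual can only join a whole number of tests.

\subsection{Almost exact recovery and optimal designs}
For $\theta>\theta_1$ exact recovery needs $\Omega(k\ln n)$ further tests \cite{CGHL}. The reason is that a few infected individuals have no test to themselves. Once these few may be misclassified, \eqref{eq:main} holds at all densities. Fix
$$1-\ln2<\beta<\ln2,$$
and say that a decoder \emph{$\beta$-succeeds} if its output has Hamming distance at most $kp^\beta$ from $\SIGMA$.

\begin{theorem}\label{thm:approx}
With exact recovery replaced by $\beta$-success, Theorem~\ref{thm:low} holds for all $\theta_0<\theta<1$ and Theorem~\ref{thm:up} holds for all $0<\theta<1$.
\end{theorem}

Theorem~\ref{thm:approx} implies Theorem~\ref{thm:low} directly. It also implies Theorem~\ref{thm:up}, since for $\theta<\theta_1$ we can choose $\beta$ with $kp^\beta=o(1)$. Our last result says that attaining the constant in \eqref{eq:main} determines the degrees of the design.

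\begin{theorem}\label{thm:rigid}
Let $\theta_0<\theta<1$. Consider a sequence of designs with $m\le m_0+(1+o(1))m_2$ tests on which some decoder $\beta$-succeeds with probability at least $1/n$. After deleting $o(k)$ suitable tests, $(1-\rho+o(1))n$ individuals have degree $\lfloor L\rfloor+1$ and $(\rho+o(1))n$ individuals have degree $\lfloor L\rfloor+2$.
\end{theorem}

\subsection{Discussion}
We refer to \cite{AJS} for a survey. Scarlett and Cevher \cite{SC} showed that the Bernoulli design attains $(1+o(1))m_0$ for $\theta\le1/3$. Designs with near-constant degrees were analysed by Johnson, Aldridge and Scarlett \cite{JAS}, and they were shown to attain $m_{\inf}$ in \cite{CGHL0}. The matching converse and an efficient algorithm are due to \cite{CGHL}. Bay, Price and Scarlett \cite{BPS} extended the threshold to general sparsity regimes, and McMorrow and Scarlett \cite{MS} studied recovery with few one-sided errors. All of these results concern the first order. Our upper bound refines the first moment method and the use of private tests in \cite{CGHL0}.

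The converses of \cite{BPS,CGHL} look for individuals whose status can be changed without altering any result. For $\theta<\theta_1$ a good design typically leaves no such infected individual. We show instead that the results cannot be close to independent fair coins. The idea of beating the counting bound through the entropy of the results was used for $k=\Theta(n)$ by Agarwal, Jaggi and Mazumdar \cite{AJM}. In our setting the loss per test is polynomially small and arises from interactions among $\Theta(\ln n)$ tests at a time.

Here is a heuristic for the constant. If each individual joins $\Delta\approx L+1$ tests and the results are fair coins, then about $n2^{-\Delta}$ individuals avoid all negative tests, with roughly Poissonian fluctuations. The infected individuals raise this count by $k$. Such a shift has relative entropy about $k^22^\Delta/(2n)\approx\lambda/2$. For random designs, statistics of this kind were studied as a detection problem by Truong, Aldridge and Scarlett \cite{TAS} and by Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik \cite{CGHWZ}. The difficulty is that an arbitrary design might cancel the effect through other correlations. We exclude this by two smoothing steps, which follow the entropy-increment idea behind pinning lemmas \cite{Mon,RT}. We also use Marton's sequential coupling \cite{Mar}.

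Unlike the algorithm of \cite{CGHL}, the decoder in our upper bound uses exhaustive search. We make no claim about attaining \eqref{eq:main} in polynomial time.

\subsection{Organisation}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:low} proves the lower bound of Theorem~\ref{thm:approx} as well as Theorem~\ref{thm:rigid}. The upper bound is proved in Section~\ref{sec:up}.

\section{Preliminaries}\label{sec:pre}
We write $\partial v$ for the neighbourhood of a vertex and put $\nu_a=p|\partial a|$ for a test $a$. Sets of tests are identified with their indicator vectors. Thus $z\vee X$ arises from $z$ by setting the coordinates in $X$ to one, where elements of $X$ outside the index set of $z$ are ignored. For an individual $x$ we abbreviate $z\vee\partial x$ to $z\vee x$. Entropies are in nats. The symbols $\tO$ and $\tilde\Theta$ hide powers of $\ln n$. Stirling's formula gives
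\begin{equation}\label{eq:stirling}
m_0\ln2=k(L+1)+o(k).
\end{equation}
Besides the inequalities of Pinsker, Chernoff, Hoeffding and McDiarmid we use four standard facts. The first is the relative entropy form of Shearer's lemma, which follows from the chain rule.

\begin{fact}\label{f:shearer}
If $Q$ is a product measure and each coordinate lies in at most $r$ of the sets $A_i$, then the marginals on these sets satisfy $\sum_i\KL{P_{A_i}}{Q_{A_i}}\le r\KL PQ$.
\end{fact}

\begin{fact}[Mecke and Poincar\'e \cite{LP}]\label{f:poisson}
Let $N$ be a finite vector of independent $\Po(\alpha)$ variables and let $\one_x$ be the $x$th unit vector. For non-negative $h$ and square-integrable $g$,
$$\E\sum_xN_xh(x,N)=\alpha\sum_x\E h(x,N+\one_x),\qquad\Var g(N)\le\alpha\sum_x\E\big(g(N+\one_x)-g(N)\big)^2.$$
\end{fact}

\begin{fact}[{\cite[Theorem 4.1.1]{Tro}} and symmetrisation]\label{f:matrix}
If the $\chi_i\in[-2,2]$ are independent and centred and the $H_i$ are real $r\times r$ matrices, then in operator norm
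$$\E\Big\|\sum_i\chi_iH_i\Big\|^2\le O(\ln(2r))\max\Big\{\Big\|\sum_iH_iH_i^\top\Big\|,\Big\|\sum_iH_i^\top H_i\Big\|\Big\}.$$
\end{fact}

\begin{fact}[Kolmogorov--Rogozin \cite{Rog}]\label{f:KR}
If none of $r$ independent integer random variables takes any single value with probability above $0.7$, then their sum takes each value with probability $O(r^{-1/2})$.
\end{fact}

\section{The information-theoretic lower bound}\label{sec:low}
In this section $\theta_0<\theta<1$. Hence $\lambda=\Theta(k\mu)=n^{\Omega(1)}$ and $\mu=\nO$.

\subsection{Outline}
An \emph{instance} consists of a design with $m$ tests and at most $n$ individuals, together with a finitely supported random vector $N\in\mathbb N_0^V$. An individual $x$ is infected if $N_x>0$. Let $Y$ be the vector of results and let $d_x=|\partial x|$. Define
$$D=m\ln2-H(Y),\qquad K=\KL N{\Po(p)^{\otimes V}}.$$
We call $D$ the \emph{deficit}. A sequence of instances is \emph{regular} if
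\begin{description}
\item[R1] $m\ln2=k(L+1+o(1))$ and $d_x\le\ln^3n$ for all $x$;
\item[R2] $|\nu_a-\ln2|\le\nO$ and $|\pr[Y_a=1]-1/2|\le\nO$, uniformly in $a$;
\item[R3] $D=O(\lambda)$ and $K\le\lambda\nO$.
\end{description}
The first step is to extract a regular instance from a successful design.

\begin{proposition}\label{p:clean}
Suppose that $m_0\le m\le m_0+\lambda$ and that some decoder $\beta$-succeeds on $G$ with probability at least $1/n$. Then by deleting $o(k)$ tests and $o(n)$ individuals from $G$ we obtain the design of a regular instance with $D\le(m-m_0)\ln2+o(\lambda)$.
\end{proposition}

The second step bounds the deficit in terms of the degrees. Let
$$d_x^*=\min\{d_x,\lfloor L+4\log_2\ln n\rfloor\},\qquad\Lambda=p^2\sum_x2^{d^*_x},\qquad d=\lfloor L\rfloor+1.$$
For $0\le d_x\le\ln^3n$ we have $2^{d_x^*}\ge2^d(1+d_x-d)$. The difference is at least $2^{d-1}|d_x-d|$ unless $d_x\in\{d,d+1\}$. Pad $V$ to size $n$ with individuals of degree zero, which changes $\Lambda$ by at most $kp=o(\lambda)$. By {\bf R1} and {\bf R2},
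\begin{equation}\label{eq:avg}
\sum_xd_x=\sum_a\nu_a/p=n(L+1+o(1)).
\end{equation}
Consequently, every regular instance satisfies
\begin{equation}\label{eq:convex}
\Lambda\ge(1-o(1))\lambda+2^{d-1}p^2\sum_{x:\,d_x\notin\{d,d+1\}}|d_x-d|.
\end{equation}

\begin{proposition}\label{p:deficit}
Every regular instance satisfies $D\ge(1/2-o(1))\Lambda$.
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:approx} and of Theorem~\ref{thm:rigid}]
Adding empty tests, we may assume that $m\ge m_0$. Suppose that along a sequence of $n$ we have $m\le m_0+\lambda$ and a decoder $\beta$-succeeds with probability at least $1/n$. The two propositions give $(m-m_0)\ln2\ge(1/2-o(1))\Lambda$. By \eqref{eq:convex} this implies $m\ge m_0+(1-o(1))m_2$. If moreover $m\le m_0+(1+o(1))m_2$, then the sum in \eqref{eq:convex} is $o(n)$. Theorem~\ref{thm:rigid} now follows from \eqref{eq:avg}.
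\end{proof}

\subsection{Proof of Proposition~\ref{p:clean}}
Call a test \emph{big} if $\nu_a>4\ln n$. Call a $k$-set \emph{typical} if it meets every big test and has at most $30\ln n$ members in every other test. A big test is missed with probability at most $n^{-4}$. Any other test has too many members with probability at most $(4e/30)^{30\ln n}\le n^{-4}$. Hence the family $\mathcal S$ of typical sets on which the decoder $\beta$-succeeds has size at least $\binom nk/(2n)$.

Let $S$ be uniform on $\mathcal S$ and let $N$ be its indicator vector. At most $(n+1)^{kp^\beta}$ members of $\mathcal S$ share a result vector, and $p^\beta=\mu\nO$. Therefore,
$$D\le(m-m_0)\ln2+o(\lambda),\qquad K=-\ln\big(|\mathcal S|p^ke^{-k}\big)=O(\ln n+kp)\le\lambda n^{-2\gamma}$$
for some constant $\gamma>0$. Deleting a test never increases $D$, and deleting a test with a deterministic result lowers $D$ by $\ln2$. So there are $O(\lambda)$ big tests. Delete them.

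Call an individual \emph{heavy} if its degree now exceeds $\ln^3n$. There are $O(n\ln^2n)$ edges left, so $o(n)$ individuals are heavy. Let $S'$ be the set of heavy members of $S$ and let $U$ be the set of tests meeting $S'$. Typicality gives $|S'|\ln^3n\le30|U|\ln n$. Hence, with $m$ the current number of tests,
$$H(S')\le\ln(k+1)+30\,\E|U|/\ln n,\qquad H(Y)\le H(S')+(m-\E|U|)\ln2.$$
Since $D=O(\lambda)$, we obtain $\E|U|=O(\lambda)$ and $H(S')=o(\lambda)$.

Now condition on $S'$. Let $D'$ be the conditional deficit and let $K'$ be the conditional divergence of the non-heavy coordinates of $N$ from the Poisson law. By the chain rule, $\E D'\le D+H(S')$ and $\E K'\le K$. So we can fix a value of $S'$ with $D'+n^\gamma K'\le D+o(\lambda)$. The tests in $U$ are then deterministic, whence $|U|=O(\lambda)$. Delete them and all heavy individuals. This does not affect the remaining results, and {\bf R3} holds.

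Finally, Pinsker's inequality and Fact~\ref{f:shearer} give
$$\sum_a(\pr[Y_a=0]-1/2)^2\le D',\qquad\sum_a(\pr[Y_a=0]-e^{-\nu_a})^2\le K'\ln^3n.$$
Both bounds are $O(k\mu)$. Delete the $O(k\sqrt\mu)$ tests for which one of the two differences exceeds $\mu^{1/4}$ in absolute value. Then {\bf R2} holds, and {\bf R1} follows from \eqref{eq:stirling}.\qed

\subsection{Proof of Proposition~\ref{p:deficit}}\label{sec:strategy}
The plan is as follows. If the result of a test $a$ is hard to predict from the earlier results, then additional infections inside $\partial a$ are hard to detect from those results. We construct a statistic that does detect them.

\subsubsection{Ordering the tests}
For each $x$ fix a set $\partial^*x\subset\partial x$ of size $d_x^*$. For a partition $F=B\cup R$ let
$$j_x=|\partial^*x\cap B|,\qquad r_x=|\partial^*x\cap R|,\qquad V^*=\{x:\tfrac14\ln\ln n\le r_x\le3\ln\ln n\}.$$
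If each test is put into $R$ independently with probability $(\ln\ln n)/L$, then every $x$ with $d_x^*\ge L/2$ lies in $V^*$ with probability $1-o(1)$. The other individuals contribute $o(\lambda)$ to $\Lambda$. Hence we can fix a partition with $|R|\ge k$ and $p^2\sum_{x\in V^*}2^{d_x^*}\sim\Lambda$. Order the tests so that $B$ precedes $R$.

For $x\in V^*$ and $a\in\partial^*x\cap R$ let $\cT(x,a)$ consist of all sets $T\subset\partial^*x\cap R$ with $|T|\ge2$ whose elements precede $a$. In all other cases let $\cT(x,a)=\emptyset$. Put
$$q_x=p2^{j_x},\qquad\bar\mu=\frac p{|R|}\sum_{a\in R}\sum_xq_x|\cT(x,a)|.$$
For $x\in V^*$ the sum $\sum_a|\cT(x,a)|$ counts the subsets of $\partial^*x\cap R$ of size at least three, so it is $(1-o(1))2^{r_x}$. Thus,
\begin{equation}\label{eq:mubar}
|R|\bar\mu\sim\Lambda,\qquad\bar\mu=\tilde\Theta(\mu),\qquad q_x|\cT(x,a)|=\tO(\mu).
\end{equation}
Define $\xi_a,\bar\xi\ge0$ by
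$$\xi_a^2=\E\big(2\pr[Y_a=1\mid Y_{<a}]-1\big)^2,\qquad\bar\xi^2=\frac1{|R|}\sum_{a\in R}\xi_a^2.$$
The chain rule and Pinsker's inequality give $\sum_{a\in F}\xi_a^2\le2D$. In particular, $\sum_a\xi_a=\tO(k\sqrt\mu)$ and $\bar\xi=O(\sqrt\mu)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\bar\xi^2\ge(1-o(1))\bar\mu.
\end{equation}

\subsubsection{Two smoothing steps}
Let $W_a(t)$ be the union of the sets $\partial x$ over a fresh Poisson process on $\partial a$ with intensity $tp$ per individual. Write $W_a=W_a(1)$. The coordinates of $N$ may be dependent, and the first smoothing step removes the effect of this dependence.

\begin{lemma}\label{l:inv}
There are $0<t\le\nO$ and numbers $\delta_a\ge0$ with $\sum_a\delta_a\le k\sqrt\mu\,\nO$ such that the following holds. Let $Z$ be the result vector of $N+N'$, where $N'\sim\Po(tp)^{\otimes V}$ is independent of $N$.
\begin{enumerate}[(i)]
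\item For every test $a$, every $[-1,1]$-valued function $g$ of the coordinates before $a$ and every independent random set $X\subset F$,
$$|\E g(Z\vee X\vee W_a)-\E g(Z\vee X)|\le(1+o(1))\,\xi_a\sqrt{\E g(Z\vee X\vee W_a)^2}+\delta_a.$$
\item Let $\pi_a=\pr[Z_a=1]$ and $e_a=\pr[Z_a=1\mid Z_{<a}]-\pi_a$. Then $\sum_a\E|e_a|=\tO(k\sqrt\mu)$ and $\sum_a\E e_a^2\le k\sqrt\mu\,\nO$.
\end{enumerate}
\end{lemma}

Note that $|\pi_a-1/2|\le\nO$. Since $t>0$, the support of $Z$ is closed under $z\mapsto z\vee x$ for all $x$. Set
$$M=\exp(\sqrt{\ln n}),\qquad s=\lceil M^{-10}\mu^{-1/2}\rceil.$$
Thus $M=n^{o(1)}$ exceeds every power of $\ln n$, and $s=n^{\Omega(1)}$. A \emph{cluster} consists of a uniformly random test $\va\in R$, a Poisson process $\cP$ on $\partial\va$ with intensity $sp$ per individual, and the set $X=\bigcup_{x\in\cP}\partial x$. Given $\va$, the set $X$ is distributed as a union of $s$ independent copies of $W_{\va}$. Moreover, $|\cP|\le s$ with probability $1-e^{-\Omega(s)}$.

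The second smoothing step ensures that a cluster added on $B$ hardly changes the prediction for $R$.

\begin{lemma}\label{l:dec}
There is a random union $X^\circ$ of sets $\partial x\cap B$, independent of $(N,N')$ and with $\E|X^\circ|\le k\nO$, such that the following holds. Let $z=Z_B\vee X^\circ$ and let $\kappa_z$ be the conditional law of $Z_R$ given $z$. Then an independent cluster satisfies $\E\,d_{\mathrm{TV}}(\kappa_z,\kappa_{z\vee X})\le\nO$.
\end{lemma}

Given $z$, generate $y\sim\kappa_z$ one coordinate at a time. In each step couple $y_b$ optimally with a Bernoulli$(\pi_b)$ variable $u_b$. Then $u\in\{0,1\}^R$ has independent coordinates and is independent of $z$. Let $\hat\kappa_z$ be the law of $(y,u)$ and let $\cD=\{b\in R:y_b\ne u_b\}$. We consider two experiments.
\begin{description}
\item[$\pr_0$] Draw $z$ as in Lemma~\ref{l:dec}, then $(y,u)\sim\hat\kappa_z$, and an independent uniform $\va\in R$.
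\item[$\pr_1$] Draw $z'$ as in Lemma~\ref{l:dec} and an independent cluster $(\va,\cP,X)$. Set $z=z'\vee X$. Then draw $(y,u)\sim\hat\kappa_z$, conditionally independently of the cluster.
\end{description}
Given $z$ and the previous steps, the event $b\in\cD$ has probability $f_b=|\pr_0[y_b=1\mid z,y_{<b}]-\pi_b|$. By Lemma~\ref{l:inv}(ii) and Jensen's inequality there is a constant $\gamma>0$ such that
\begin{equation}\label{eq:flips}
\E_0|\cD|=\sum_b\E_0f_b=\tO(k\sqrt\mu),\qquad\sum_b\E_0f_b^2\le k\sqrt\mu\,n^{-2\gamma}.
\end{equation}

\begin{lemma}\label{l:amp}
\begin{enumerate}[(i)]
\item If $g(a,z,y)\in[-2,2]$ depends on $y$ only through $y_{<a}$, then
$$|\E_1g(\va,z,y\vee X)-\E_0g(\va,z,y)|\le(1+o(1))\,s\bar\xi\sqrt{\E_0g(\va,z,y)^2}+\tO(M^{-20}).$$
\item Every event $\mathcal E$ determined by $(\va,z,y,u)$ satisfies $\pr_1[\mathcal E]\le2\pr_0[\mathcal E]+\tO(M^{-20})$.
\end{enumerate}
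\end{lemma}

\subsubsection{The statistic}
For $b\in B$ let $\pi_b'(z)=\pr_0[z_b=1\mid z_{<b}]$. Let $\cC(z)$ be the set of all $x\in V^*$ such that $z_b=1$ and $\pi'_b(z)\le1/2+\ln^{-2}n$ for every $b\in\partial^*x\cap B$. Revealing $z$ in order, we find
\begin{equation}\label{eq:cand}
\pr_0[x\in\cC(z)]\le(1/2+\ln^{-2}n)^{j_x}=(1+o(1))2^{-j_x}.
\end{equation}
For distinct $b,c\in R$ let $\ell_b$ be the sum of $q_x$ over all $x\in\cC(z)$ with $b\in\partial^*x$. Let $\ell_{bc}$ be the same sum over those $x$ with $b,c\in\partial^*x$. By \eqref{eq:cand}, $\E_0\ell_b\le1$. Call $\{b,c\}$ \emph{crowded} if $\ell_b,\ell_c\le M$ and $\ell_{bc}>M^{30}\mu$. Let $\cC^*(z)$ consist of those $x\in\cC(z)$ for which $\partial^*x\cap R$ contains neither a test with $\ell_b>M$ nor a crowded pair. A point of $\cP$ is \emph{isolated} if it shares no test $b<\va$ with another point of $\cP$.

\begin{lemma}\label{l:good}
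Under $\pr_1$ the expected number of points $x\in V^*$ of $\cP$ that are not isolated or do not lie in $\cC^*(z)$ is $\tO(s/M)$.
\end{lemma}

Let $\chi_b(y)=(y_b-\pi_b)/(1-\pi_b)$ and $\chi_T=\prod_{b\in T}\chi_b$. Then $\chi_b(y)=1$ if $y_b=1$. The variables $\chi_T(u)$ are orthogonal. For $|T|\le3\ln\ln n$ we have $|\chi_T|\le1+o(1)$. With $\max\emptyset=0$, define
$$w_{a,T}=\max\{q_x:x\in\cC^*(z),\ T\in\cT(x,a)\},\qquad\Gamma_a(y)=\sum_Tw_{a,T}\chi_T(y),\qquad\Gamma=\Gamma_{\va}.$$
We suppress the dependence of these quantities on $z$. The definition of $\cC^*(z)$ ensures that for all $z$ and all distinct $b,c\in R$,
\begin{equation}\label{eq:load}
\sum_{a,T:\ b\in T\cup\{a\}}w_{a,T}\le n^{o(1)},\qquad\sum_{a,T:\ b,c\in T\cup\{a\}}w_{a,T}\le n^{o(1)}\mu.
\end{equation}

\begin{lemma}\label{l:null}
We have $\E_0\Gamma(u)^2\le(1+o(1))\bar\mu$ and $\E_0|\Gamma(y)-\Gamma(u)|\le\sqrt\mu\,\nO$.
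\end{lemma}

\begin{lemma}\label{l:shift}
Let $\Theta=\sum_{T\subset X}w_{\va,T}$. With $\pr_1$-probability $1-\tO(M^{-20})$ we have
$$|\Gamma(y\vee X)-\Gamma(u)-\Theta|\le\sqrt\mu\,\nO.$$
\end{lemma}

The six lemmas are proved in Sections~\ref{sec:inv}--\ref{sec:shift}.

\begin{proof}[Proof of Proposition~\ref{p:deficit}]
Let $\psi(v)$ be $v/(M\sqrt\mu)$ truncated to $[-1,1]$. Set $g(a,z,y)=\psi(\Gamma_a(y))-\E_u\psi(\Gamma_a(u))$, where $\E_u$ averages over $u$ with $a,z$ fixed. By Lemma~\ref{l:null},
\begin{equation}\label{eq:g0}
|\E_0g|\le\nO,\qquad\E_0g^2\le(1+o(1))\frac{\bar\mu}{M^2\mu}.
\end{equation}
Under $\pr_1$ the vector $u$ is independent of $(\va,z)$. So Lemma~\ref{l:shift} gives
$$\E_1g(\va,z,y\vee X)=\E_1[\psi(\Gamma(u)+\Theta)-\psi(\Gamma(u))]+\tO(M^{-20}).$$
Let $\Theta^*$ be the sum of $q_x|\cT(x,\va)|$ over the isolated points of $\cP$ that lie in $\cC^*(z)$. The families $\cT(x,\va)$ of isolated points are disjoint, whence $\Theta\ge\Theta^*$. The corresponding sum over all of $\cP$ has mean $s\bar\mu$. Thus \eqref{eq:mubar} and Lemma~\ref{l:good} yield $\E_1\Theta^*=(1-o(1))s\bar\mu$.

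If $|\cP|\le s$, then $\Theta^*=\tO(s\mu)\le\sqrt\mu$. Furthermore, $|\Gamma(u)|\le M\sqrt\mu/2$ with $\pr_1$-probability $1-\tO(M^{-2})$, by Lemmas~\ref{l:null} and~\ref{l:amp}(ii). When both events occur, $\psi$ is linear between $\Gamma(u)$ and $\Gamma(u)+\Theta^*$. As $\psi$ is monotone, we conclude that
\begin{equation}\label{eq:g1}
\E_1g(\va,z,y\vee X)\ge(1-o(1))\frac{s\bar\mu}{M\sqrt\mu}.
\end{equation}
The right-hand side is $\tilde\Theta(M^{-11})$ and so dominates all the additive errors. Inserting \eqref{eq:g0} and \eqref{eq:g1} into Lemma~\ref{l:amp}(i), we obtain $\bar\mu\le(1+o(1))\bar\xi\sqrt{\bar\mu}$. This is \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{l:inv}}\label{sec:inv}
By {\bf R3} we can choose $\eta=\nO$ with $K/\eta\le\lambda\nO$. Let $h_t$ be the density of $N^+=N+N'$ with respect to $P_t=\Po((1+t)p)^{\otimes V}$, and write $h_t^x=h_t(\,\cdot+\one_x)$. As $t$ grows, both laws evolve by adding each individual at rate $p$. Hence for $t>0$,
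$$-\frac{d}{dt}\KL{N^+}{P_t}=p\sum_x\E_{P_t}\Big[h_t\ln\frac{h_t}{h_t^x}-h_t+h_t^x\Big]\ge p\sum_x\E_{P_t}\Big(\sqrt{h_t}-\sqrt{h_t^x}\Big)^2.$$
Termwise differentiation is justified because $N$ has finite support, so that $h_t$ grows at most exponentially. The divergence stays in $[0,K]$. We can therefore fix $t\in(0,\eta]$ for which the right-hand side is at most $2K/\eta$.

Let $v_a$ be the $P_t$-expectation of the variance of $\sqrt{h_t}$ with respect to the coordinates in $\partial a$. Fact~\ref{f:poisson} and {\bf R1} give $\sum_av_a=\tO(K/\eta)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:va}
\sum_a\sqrt{v_a}\le k\sqrt\mu\,\nO.
\end{equation}
Write $\E_a$ for the average over the coordinates in $\partial a$. Another application of Cauchy--Schwarz shows that in $L^1(P_t)$,
$$\|h_t-\E_ah_t\|_1\le2\|h_t-(\E_a\sqrt{h_t})^2\|_1\le4\sqrt{v_a}.$$
The Markov kernel that adds $N'_{\partial a}$ acts as the identity with probability at least $3/4$. It therefore shrinks the $\ell^1$-norm of a signed measure by a factor of at most two. Hence the law of $(N_{\partial a},N^+_{V\setminus\partial a})$ is within $\ell^1$-distance $8\sqrt{v_a}$ of the \emph{ideal} law, under which $N_{\partial a}\sim\Po(p)^{\otimes\partial a}$ is independent of $N^+_{V\setminus\partial a}$.

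From now on consider only the coordinates before $a$. Let $Z^a$ be the results produced by $N^+_{V\setminus\partial a}$. Under the ideal law $Z$ is distributed as $Z^a\vee W_a(1+t)$. Given $Y_a=0$ it is distributed as $Z^a\vee W_a(t)$, and given $Z_a=0$ as $Z^a$. Under the true law $|\Cov(Y_a,g(Z))|\le\frac12\xi_a\|g(Z)\|_2$, because $N'$ is independent of $Y$. Comparing the two laws, we obtain for $|g|\le1$ that
\begin{equation}\label{eq:star}
|\E g(Z^a\vee W_a(1+t))-\E g(Z^a\vee W_a(t))|\le\tfrac12e^{\nu_a}\xi_a\|g(Z)\|_2+O(\sqrt{v_a}).
\end{equation}
Apply \eqref{eq:star} to the function $z\mapsto\E g(z\vee X\vee W_a)$ and use Jensen's inequality. Since $e^{\nu_a}\sim2$, this proves (i) with $\delta_a=O(\sqrt{v_a})$.

For (ii), let $\mathcal K$ be the Markov operator that adds one uniformly random individual from $\partial a$, and let $Q=\nu_a(\mathcal K-\mathrm{id})$. On signed measures with the $\ell^1$-norm we have $\|Q\|\le2$. If $\varpi$ is the law of $Z^a$, then $Z^a\vee W_a(t)$ has law $e^{tQ}\varpi$. Now,
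$$e^{tQ}-\mathrm{id}=\varphi(Q)\big(e^{(1+t)Q}-e^{tQ}\big),\qquad\text{where }\varphi(\zeta)=\frac{1-e^{-t\zeta}}{e^\zeta-1}.$$
The function $\varphi$ is analytic and of order $O(t)$ on $|\zeta|\le3$. Cauchy's estimates thus give $\|\varphi(Q)\|=O(t)$. By \eqref{eq:star}, $\|e^{tQ}\varpi-\varpi\|_1=O(t\xi_a+\sqrt{v_a})$. Together with \eqref{eq:star} and the description of the ideal law given $Z_a=0$, this yields
$$|\Cov(Z_a,g(Z))|=O\big(\xi_a\|g(Z)\|_2+t\xi_a+\sqrt{v_a}\big)\qquad(|g|\le1).$$
Taking $g=\operatorname{sign}(e_a)$ and $g=e_a$, we find $\E|e_a|=O(\xi_a+\sqrt{v_a})$ and $\E e_a^2=O(\xi_a^2+t\xi_a+\sqrt{v_a})$. Sum on $a$ and use \eqref{eq:va}.\qed

\subsection{Proof of Lemma~\ref{l:dec}}
By the chain rule and Lemma~\ref{l:inv}(ii) there is a constant $\gamma'>0$ with
$$I(Z_R;Z_B)\le\sum_{a\in R}I(Z_a;Z_{<a})\le\sum_{a\in R}\frac{\E e_a^2}{\pi_a(1-\pi_a)}\le k\sqrt\mu\,n^{-2\gamma'}.$$
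Start from $z(0)=Z_B$ and add independent clusters, restricted to $B$, at the times of a rate one Poisson process. For $\tau>0$ let $\kappa$ denote the conditional law of $Z_R$ given $z=z(\tau)$. The terms obtained by differentiating $\kappa$ sum to zero, and so
$$\frac d{d\tau}H(Z_R\mid z(\tau))=\E[\ln\kappa_z(Z_R)-\ln\kappa_{z\vee X}(Z_R)]=\E\,\KL{\kappa_z}{\kappa_{z\vee X}}.$$
The conditional entropy increases by at most $I(Z_R;Z_B)$ in total. Hence the derivative is at most $2n^{-\gamma'}$ at some time $0<\tau\le k\sqrt\mu\,n^{-\gamma'}$. Let $X^\circ$ be the union of the sets added up to that time. Then $\E|X^\circ|\le\tau s\ln^3n\le kn^{-\gamma'}$, and Pinsker's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{l:amp}}
Let $g_i$ be the value of $g$ at $\va$ and $Z\vee X^\circ$ after $i$ independent copies of $W_{\va}$ have been added. Let $A=\max_{i\le s}\E g_i^2$. We apply Lemma~\ref{l:inv}(i) to each addition and average over $\va$ by Cauchy--Schwarz. As $s\sum_a\delta_a/|R|\le\nO$, we obtain
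\begin{equation}\label{eq:steps}
|\E g_i-\E g_0|\le(1+o(1))s\bar\xi\sqrt A+\nO\qquad(i\le s).
\end{equation}
The same argument applied to $g^2/4$ gives $A\le\E g_0^2+O(s\bar\xi\sqrt A)+\nO$. Thus $\sqrt A\le(\E g_0^2)^{1/2}+O(s\bar\xi)+\nO$. We insert this into \eqref{eq:steps} and recall that $s\bar\xi=O(M^{-10})$. Now $g_0$ has the law of $g(\va,z,y)$ under $\pr_0$. By Lemma~\ref{l:dec}, the law of $g_s$ is within total variation $\nO$ of that of $g(\va,z,y\vee X)$ under $\pr_1$. This proves (i).

The conditional probability of $\mathcal E$ given $(\va,z)$ is the same function in both experiments. Applying (i) to this function gives (ii).\qed

\subsection{Proof of Lemma~\ref{l:good}}
\emph{Step 1: isolation.}
Applying Lemma~\ref{l:inv}(i) to a single coordinate $b<a$, we find $p|\partial a\cap\partial b|=O(\xi_a+\delta_a)$. Given $\va=a$, the expected number of points that are not isolated is therefore at most
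$$s^2\sum_{b<a}(p|\partial a\cap\partial b|)^2=O\big(s^2(\xi_a+\delta_a)\ln^3n\big).$$
The average over $a\in R$ is $\tO(sM^{-10})$.

\emph{Step 2: reduction to one individual.}
Given $\va=a$, the laws of $z'\vee X$ and $z'$ are within total variation $O(s(\xi_a+\delta_a))$, by Lemma~\ref{l:inv}(i). So Mecke's formula shows that for arbitrary sets $\cB(a,x)\subset\{0,1\}^B$,
\begin{equation}\label{eq:mecke}
\E_1\#\{x\in\cP:z\in\cB(\va,x)\}=\frac{sp}{|R|}\sum_{a\in R}\sum_{x\in\partial a}\pr_0[z\vee x\in\cB(a,x)]+\tO(sM^{-10}).
\end{equation}
Since $p/|R|=\tilde\Theta(1/n)$ and $d_x\le\ln^3n$, it suffices to prove that
\begin{equation}\label{eq:single}
\frac1n\sum_{x\in V^*}\pr_0[x\notin\cC^*(z\vee x)]=\tO(1/M).
\end{equation}

\emph{Step 3: conditions on single tests.}
Suppose that $\cB_b\subset\{0,1\}^B$ depends only on the coordinates before $b$. The process defining $W_b$ consists of the single point $x\in\partial b$ with probability $pe^{-\nu_b}$. Hence by Lemma~\ref{l:inv}(i),
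\begin{equation}\label{eq:onetest}
p\sum_{x\in\partial b}\pr_0[z\vee x\in\cB_b]\le e^{\nu_b}\pr_0[z\vee W_b\in\cB_b]=O(\pr_0[z\in\cB_b]+\xi_b+\delta_b).
\end{equation}
For $b\in R$ take $\cB_b=\{\ell_b>M\}$, which has probability at most $1/M$. For $b\in B$ take $\cB_b=\{\pi_b'>1/2+\ln^{-2}n\}$. The vector $z_{<b}$ is a function of $Y_{<b}$ and of noise that is independent of $Y$. Therefore $\E_0|\pi'_b-1/2|\le\xi_b+\pr[z_b\ne Y_b]$. Moreover, $\sum_{b\in B}\pr[z_b\ne Y_b]\le tm+\E|X^\circ|\le k\nO$. We now use Markov's inequality, sum \eqref{eq:onetest} over $b$ and divide by $k$. This shows that the conditions on single tests contribute $\tO(1/M)$ to \eqref{eq:single}.

\emph{Step 4: crowded pairs.}
Let $\cN=\cN(\va,z)$ be the set of all $b<\va$ such that $\{\va,b\}$ is crowded, and let $\Sigma(y)=\sum_{b\in\cN}\chi_b(y)$. Since $\sum_c\ell_{bc}\le3\ell_b\ln\ln n$, each test lies in $\tO(M^{-29}/\mu)$ crowded pairs. Together with \eqref{eq:flips} this gives
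$$|\cN|=\tO(s^2M^{-9}),\qquad\E_0|\cN\cap\cD|=\tO(sM^{-19}).$$
Put $s'=s/M^2$. With $\pr_0$-probability $1-\tO(M^{-5})$ we have $|\Sigma(u)|\le s'$ and $|\cN\cap\cD|\le s'$, and hence $\Sigma(y)\le4s'$. Consequently, with $\pr_1$-probability $1-\tO(M^{-5})$,
$$\Sigma(y\vee X)\le4s',\qquad|\cN\cap\cD|\le s',\qquad\Sigma(u\vee X)\ge|\cN\cap X|-s'.$$
The first two bounds follow from the two parts of Lemma~\ref{l:amp}. The third is Chebyshev's inequality, as $u$ is independent of $(\va,z,X)$. Because $|\Sigma(y\vee X)-\Sigma(u\vee X)|\le3|\cN\cap\cD|$, the three bounds imply $|\cN\cap X|\le8s'$.

At most $|\cN\cap X|$ isolated points have a test in $\cN$. Using Step~1 and $\E|\cP|^2=O(s^2)$, we see that the expected number of $x\in\cP$ with $\partial x\cap\cN\ne\emptyset$ is $\tO(s/M^2)$. By \eqref{eq:mecke},
$$\frac1n\sum_x\sum_{a\in\partial x\cap R}\pr_0[\partial x\cap\cN(a,z\vee x)\ne\emptyset]=\tO(M^{-2}).$$
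Every crowded pair inside $\partial x$ is counted here through its later element. This proves \eqref{eq:single}.\qed

\subsection{Proof of Lemma~\ref{l:null}}
By orthogonality and \eqref{eq:cand},
$$\E_0\Gamma(u)^2\le\frac{1+o(1)}{|R|}\sum_{a,x}q_x^2|\cT(x,a)|\,\pr_0[x\in\cC(z)]\le(1+o(1))\bar\mu.$$
For the second assertion define the $R\times R$ matrix $J$ by $J_{ab}=\sum_{T\ni b}w_{a,T}\chi_{T\setminus\{b\}}(u)$. Let $v_b=\chi_b(y)-\chi_b(u)$, so that $\|v\|_2^2\le9|\cD|$. The linear approximation of $\chi_T$ at $u$ is exact unless $|T\cap\cD|\ge2$. Hence,
\begin{equation}\label{eq:taylor}
\sum_{a\in R}|\Gamma_a(y)-\Gamma_a(u)|\le3\sqrt{|R||\cD|}\,\|J\|+\tO(1)\sum_{a,T:\ |T\cap\cD|\ge2}w_{a,T}.
\end{equation}

To bound $\|J\|$, fix $z$ and colour the tests of $R$ red or blue by fair coins. Obtain $J^{(i)}$ from $J$ by keeping those terms for which $|T|=i$, the first element of $T\setminus\{b\}$ is red and its other elements are blue. Then $J$ is the average of $\sum_{2\le i\le3\ln\ln n}2^{i-1}J^{(i)}$ over the colourings. Given the colouring and the blue coordinates of $u$, we have
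$$J^{(i)}=\sum_{c\text{ red}}\chi_c(u)H_c,\qquad\text{where }H_c(a,c)=0\text{ and }|H_c(a,b)|\le2\sum_{T\ni b,c}w_{a,T}.$$
By \eqref{eq:load}, the absolute sum of row $a$ of $\sum_cH_cH_c^\top$ is at most
$$\sum_{b,c}|H_c(a,b)|\cdot\max_{b,c}\sum_{a'}|H_c(a',b)|\le n^{o(1)}\mu.$$
The same bound holds for the rows of $\sum_cH_c^\top H_c$. Both matrices are symmetric, so their norms are at most $n^{o(1)}\mu$. Fact~\ref{f:matrix} and the triangle inequality give $\E_0\|J\|^2\le n^{o(1)}\mu$. By \eqref{eq:flips} and Cauchy--Schwarz, the first term in \eqref{eq:taylor} has mean at most $n^{o(1)}k\mu^{3/4}$.

For the second term, let $\omega_c$ be the sum of $w_{a,T}$ over all $(a,T)$ such that $T$ contains $c$ and an earlier element of $\cD$. Then $\omega_c$ is determined before step $c$ of the coupling. By \eqref{eq:load}, $\omega_c\le n^{o(1)}$ and $\sum_c\omega_c\le n^{o(1)}|\cD|$. The sum in \eqref{eq:taylor} is at most $\sum_{c\in\cD}\omega_c$, and \eqref{eq:flips} yields
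$$\E_0\sum_{c\in\cD}\omega_c=\E_0\sum_cf_c\omega_c\le\E_0\sum_c(n^{-\gamma}+n^\gamma f_c^2)\omega_c\le k\sqrt\mu\,n^{-\gamma+o(1)}.$$
Dividing \eqref{eq:taylor} by $|R|\ge k$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{l:shift}}\label{sec:shift}
We may assume that $|\cP|\le s$. Then \eqref{eq:load} gives
\begin{equation}\label{eq:meet}
\sum_{T:\ T\cap X\ne\emptyset}w_{\va,T}\le|X|\,n^{o(1)}\mu\le n^{o(1)}\sqrt\mu.
\end{equation}
The contribution of $T$ to $\Gamma(y\vee X)-\Gamma(y)-\Gamma(u\vee X)+\Gamma(u)$ vanishes unless $T$ meets both $X$ and $\cD$. Hence the quantity to be bounded is at most
$$|\Gamma(y)-\Gamma(u)|+|\Gamma(u\vee X)-\Gamma(u)-\Theta|+8\sum_{T:\ T\cap X\ne\emptyset,\ T\cap\cD\ne\emptyset}w_{\va,T}.$$
We show that each term is at most $\sqrt\mu\,\nO$ with the required probability. For the first, use Lemma~\ref{l:null}, Markov's inequality and Lemma~\ref{l:amp}(ii).

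Given $(\va,z,\cP)$, the expression $\Gamma(u\vee X)-\Gamma(u)-\Theta$ is a linear combination of the $\chi_{T'}(u)$ with $T'\ne\emptyset$. Each coefficient is at most $n^{o(1)}\mu$ in absolute value, by \eqref{eq:load}. Their absolute values sum to at most $n^{o(1)}\sqrt\mu$, by \eqref{eq:meet}. So the second moment is at most $n^{o(1)}\mu^{3/2}$, and Chebyshev's inequality applies.

For the third term let $\mathcal H$ be the set of $b\in R$ with $\pr_0[b\in\cD\mid z]>n^{-\gamma/2}$. By \eqref{eq:flips} we have $\E_0|\mathcal H|\le k\sqrt\mu\,n^{-\gamma}$. So by \eqref{eq:load} the sum of $w_{\va,T}$ over all $T$ that meet $\mathcal H$ has $\pr_0$-mean at most $\sqrt\mu\,n^{-\gamma+o(1)}$. Markov's inequality and Lemma~\ref{l:amp}(ii) dispose of these sets. Given $(\va,z,\cP)$, every other $T$ meets $\cD$ with probability $\tO(n^{-\gamma/2})$. The assertion follows from \eqref{eq:meet} and Markov's inequality.\qed

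\section{The test design}\label{sec:up}
In this section $0<\theta<1$ is arbitrary.

\subsection{Outline}
For a constant $C=C(\eps)$ to be chosen, let
$$m=\lfloor m_0+(1+\eps)m_2+C\rfloor,\qquad\Delta=\frac{m\ln2}k=L+1+o(1).$$
Independently, every individual $x$ chooses $d_x\in\{\lfloor\Delta\rfloor,\lfloor\Delta\rfloor+1\}$ with $\E d_x=\Delta$. It then makes $d_x$ independent uniform \emph{draws} from $F$ and joins the tests drawn. Note that $\E2^{d_x}=\phi(\Delta)$ and $kp\,\phi(\Delta)\sim\lambda$.

By symmetry we may fix the infected set $S$. A test is \emph{private} to $x\in S$ if $x$ is its only infected member. A \emph{rival} is a $k$-set $S'\ne S$ that produces the same results as $S$. For such a set we write $j=|S'\setminus S|$ and $\ell=k-j$.

\begin{proposition}\label{p:basic}
There is $\gamma=\gamma(\beta)>0$ such that the following hold with probability $1-o(1)$.
\begin{enumerate}[(i)]
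\item The number of positive tests is $m_+=m(1/2+O(k^{-1/3}))$.
\item We have $\sum_{x\in S}2^{d_x}\sim k\phi(\Delta)$.
\item At most $k\nO$ members of $S$ have fewer than $0.4995\Delta$ private tests.
\item At most $kp^\beta/4$ members of $S$ have fewer than $\gamma\Delta$ private tests.
\end{enumerate}
\end{proposition}

From now on we condition on an outcome of the draws of $S$ with these properties.

\begin{proposition}\label{p:near}
With probability $1-o(1)$ there is no rival with $kp^\beta/2<j\le0.52k$.
\end{proposition}

\begin{proposition}\label{p:far}
If $C=C(\eps)$ is large enough, then with probability at least $1-\eps/2$ there is no rival with $j>0.52k$.
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:approx}]
Let the decoder return any $k$-set that is consistent with the results. By the three propositions, with probability at least $1-\eps$ every such set has Hamming distance $2j\le kp^\beta$ from $S$. Some outcome of the random design performs at least as well as the average.
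\end{proof}

\subsection{Proof of Proposition~\ref{p:basic}}
A given test is negative with probability $(1-\Delta/m+O(\Delta^2/m^2))^k=1/2+O(1/k)$. Resampling one individual changes $m_+$ by at most $\Delta+1$. So by McDiarmid's inequality (i) fails with probability $\exp(-\Omega(k^{1/3}))$. Part (ii) is Chebyshev's inequality.

Fix $x\in S$ and expose the draws of $S\setminus\{x\}$. Except with probability $\exp(-\Omega(k^{1/3}))$, these miss a $1/2-o(1)$ fraction of the tests. The number of private tests of $x$ then dominates $\mathrm{Bin}(\lfloor\Delta\rfloor,1/2-o(1))$. By the Chernoff bound, for fixed $0<\alpha<1/2$ this number is below $\alpha\Delta$ with probability at most $p^{\KL\alpha{1/2}-o(1)}$. Since $\beta<\ln2$, we can choose $\gamma$ with $\KL\gamma{1/2}>\beta$. Markov's inequality now gives (iii) and (iv).\qed

\subsection{Proof of Proposition~\ref{p:near}}
Fix $S'$ and condition on the $d_x$. The members of $S'\setminus S$ make $t=j(\Delta+O(1))$ draws. If $S'$ is a rival, then all these draws are positive tests, and they hit every test that is private to a member of $S\setminus S'$. If there are at least $r$ such tests, the probability of this event is at most
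\begin{equation}\label{eq:near}
t(t-1)\cdots(t-r+1)\,m^{-r}(m_+/m)^{t-r}.
\end{equation}

Suppose that $kp^\beta/2<j\le k/L$. By Proposition~\ref{p:basic}(iv) we may take $r=\lceil\gamma j\Delta/2\rceil$. As $t/m\le1/L$, the bound \eqref{eq:near} is at most $L^{-r}\le n^{-3j}$. There are at most $n^{2j}$ choices of $S'$, so this range contributes $O(1/n)$.

Suppose that $k/L<j\le0.52k$. By Proposition~\ref{p:basic}(iii) we may take $r=\lceil\alpha j\Delta\rceil$ with $\alpha=0.499$. Since $t/m\le0.361$, Stirling's formula bounds the logarithm of \eqref{eq:near} by
$$t\big[\alpha\ln0.361-\alpha-(1-\alpha)\ln(2-2\alpha)+o(1)\big]\le-1.005\,jL.$$
There are at most $\binom kj\binom nj\le\exp(jL+O(j\ln L))$ choices of $S'$. The union bound completes the proof.\qed

\subsection{Proof of Proposition~\ref{p:far}}
Let $t_0=k\Delta=m\ln2$ and $\Psi(t)=t\ln(t/t_0)-t+t_0$. Note that $\Psi(t)\le(t-t_0)^2/t_0$.

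\begin{lemma}\label{l:cover}
Given that the members of $S'\setminus S$ make $t\ge1$ draws, the set $S'$ is a rival with probability at most $O(1)\,2^{-m}e^{\Psi(t)}\prod_{x\in S\cap S'}2^{d_x}$.
\end{lemma}
\begin{proof}
Let $c\le\sum_{x\in S\cap S'}d_x$ be the number of tests that meet $S\cap S'$. The $t$ draws must all be positive and must hit the other $m_+-c$ positive tests. This has probability
$$\frac{t!}{m^t}\,[\zeta^t]\,(e^\zeta-1)^{m_+-c}e^{c\zeta}=\frac{t!}{t_0^t}\,2^c\,\pr[\Xi=t].$$
Here $\Xi$ is a sum of $m_+$ independent $\Po(\ln2)$ variables, $m_+-c$ of which are conditioned to be positive. Fact~\ref{f:KR} gives $\pr[\Xi=t]=O(m^{-1/2})$. Moreover, $t=O(m)$ and $t!/t_0^t\le e\sqrt t\,2^{-m}e^{\Psi(t)}$.
\end{proof}

We will also use the bound
\begin{equation}\label{eq:choose}
\binom{n-k}{k-\ell}\le\binom nk\Big(\frac k{n-k}\Big)^\ell.
\end{equation}

\emph{Case 1: $kL^{-3/2}<\ell<0.48k$.}
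Put $\alpha=\ell/k$. Then $t/t_0=1-\alpha+O(1/L)$, whence $\Psi(t)=kL((1-\alpha)\ln(1-\alpha)+\alpha)+o(\ell L)$. Furthermore, $\binom k\ell=e^{o(\ell L)}$. By Lemma~\ref{l:cover} and \eqref{eq:choose}, the expected number of rivals with overlap $\ell$ is at most
$$\exp\Big(\ell L\Big[\ln2+\frac{1-\alpha}\alpha\ln(1-\alpha)+o(1)\Big]\Big).$$
The function $\ln2+\frac{1-\alpha}\alpha\ln(1-\alpha)$ is increasing and vanishes at $\alpha=1/2$. So this case contributes $o(1)$.

\emph{Case 2: $\ell\le kL^{-3/2}$.}
Here we truncate the first moment. For $x\notin S$ let $w_x=p2^{d_x}$ if all draws of $x$ are positive, and $w_x=0$ otherwise. These variables are independent. By Proposition~\ref{p:basic}(i), $\E w_x\sim p$ and $n\E w_x^2\sim\lambda$. Let $W=\sum_{x\notin S}(w_x-\E w_x)$ and $A=\sqrt{8/\eps}$. Chebyshev's inequality gives $\pr[W>A\sqrt\lambda]\le\eps/4$.

Fix $S'$ and let $\mathcal R$ be the event that it is a rival. For $x\notin S\cup S'$ the variable $w_x\ge0$ is independent of $\mathcal R$, and $\E e^{-(w_x-\E w_x)}\le\exp(\E w_x^2/2)$. On $\mathcal R$ we have $w_x=p2^{d_x}$ for all $x\in S'\setminus S$. Since $k\E w_x=o(\lambda)$, we obtain
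\begin{equation}\label{eq:tilt}
\pr[\mathcal R,\,W\le A\sqrt\lambda]\le e^{A\sqrt\lambda}\,\E[\one_{\mathcal R}e^{-W}]\le e^{A\sqrt\lambda+(1/2+o(1))\lambda}\,\E\Big[\one_{\mathcal R}\exp\Big(-p\sum_{x\in S'\setminus S}2^{d_x}\Big)\Big].
\end{equation}
Let $\vartheta=t-j\Delta$, which is a sum of $j$ independent centred Bernoulli variables. As $j\sim k$, we have
$$p\sum_{x\in S'\setminus S}2^{d_x}=(1+o(1))\lambda+p2^{\lfloor\Delta\rfloor}\vartheta,\qquad\Psi(t)\le\frac{2\ell^2\Delta}k+\frac{2\vartheta^2}{t_0}=o(\ell)+\frac{2\vartheta^2}{t_0}.$$
By Cauchy--Schwarz and Hoeffding's inequality,
$$\E\exp\big(-p2^{\lfloor\Delta\rfloor}\vartheta+2\vartheta^2/t_0\big)=O(1)\,e^{O(k\mu^2)}=O(1)\,e^{o(\lambda)}.$$
Hence Lemma~\ref{l:cover} bounds \eqref{eq:tilt} by
$$O(1)\,2^{-m}\exp\big(A\sqrt\lambda-(1/2-o(1))\lambda+o(\ell)\big)\prod_{x\in S\cap S'}2^{d_x}.$$
The sum of the last product over all $\ell$-subsets of $S$ is at most $((1+o(1))k\phi(\Delta))^\ell/\ell!$, by Proposition~\ref{p:basic}(ii). Summing over $S'$ with the help of \eqref{eq:choose}, we bound the probability that $W\le A\sqrt\lambda$ and a rival exists in this range by
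$$O(1)\binom nk2^{-m}e^{A\sqrt\lambda-(1/2-o(1))\lambda}\sum_{\ell\ge0}\frac{((1+o(1))\lambda)^\ell}{\ell!}\le O(1)\,2^{-C}e^{A\sqrt\lambda-\eps\lambda/4}\le O(1)\,2^{-C}e^{A^2/\eps}.$$
The implied constant is absolute. So the last expression is at most $\eps/8$ once $C=C(\eps)$ is large enough.\qed

\end{document}
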